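# A Short Proof of the Fisher Consistency Threshold for Reinforced Angle-based Multicategory Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Reinforced Angle-based Multicategory Support Vector Machine (RAMSVM) mixes two hinge losses with a weight $\gamma\in[0,1]$. Zhang, Liu, Wang and Zhu (2016) showed that, with $k>2$ classes, it is Fisher consistent exactly when $\gamma\le 1/2$. In this paper, we give a short, self-contained proof of both directions. Subtracting a term that is identically zero splits the conditional loss into $k$ piecewise linear functions of one variable, and the theorem can then be read from the signs of their slopes. The argument covers tied and zero class probabilities and exhibits the minimizers it needs. For every $k>2$ and $\gamma>1/2$, it gives strictly positive class probabilities at which no minimizer singles out the Bayes class.

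**Keywords:** Fisher Consistency; Hinge Loss; Lagrange Multiplier; Multicategory Classification

## 1 Introduction

Large-margin classifiers replace the misclassification error by a convex loss that is easier to minimize. A basic requirement on such a loss is Fisher consistency, meaning that its population minimizers should predict a most probable class. The hinge loss of the binary Support Vector Machine (SVM; Cortes and Vapnik, 1995) meets this requirement (Lin, 2004), but several of its multicategory extensions do not (Liu, 2007; Tewari and Bartlett, 2007).

Two extensions are relevant here. The loss of Lee *et al.* (2004) penalizes large scores for the wrong classes, and is Fisher consistent. The naive hinge loss penalizes a small score for the correct class, and is not. Liu and Yuan (2011) combined the two under a sum-to-zero constraint, and proved consistency when the weight $\gamma$ on the naive loss is at most $1/2$. Zhang *et al.* (2016) carried this combination into the angle-based framework of Zhang and Liu (2014), and called the result RAMSVM. Their Theorem 1 states that, for $k>2$ classes, RAMSVM is Fisher consistent for $\gamma\in[0,1/2]$ and inconsistent for $\gamma\in(1/2,1]$. See Doğan *et al.* (2016) for a unified study of multicategory SVMs.

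The classical analysis of such hinge losses has two stages. One first modifies a candidate minimizer to confine it to a region where the conditional loss is linear, and then solves the linear problem on that region (Lee *et al.*, 2004; Liu, 2007). Another standard tool is a Lagrange multiplier for the sum-to-zero constraint. Zou *et al.* (2008) used one for smooth losses, and Blondel *et al.* (2020) used a scalar dual variable to compute the minimal risk of losses of the Lee *et al.* type. The principle that a feasible minimizer of the Lagrangian solves the constrained problem is classical (Everett, 1963).

In this paper, we show that for RAMSVM the multiplier can be written down in advance, and that this reduces both directions of the theorem to a sign check. The proof needs no modification of a candidate minimizer, no ordering of its coordinates, no separate existence argument, and no duality theorem. It also does not split into cases according to whether one class dominates. The theorem and the multiplier principle belong to the authors cited above. Our contribution is the proof obtained from two explicit choices of the multiplier. We did not have the text of the proof in Liu and Yuan (2011) or the supplementary appendix of Zhang *et al.* (2016), so we make no line-by-line comparison with them. We use no result from either.

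Section 2 expresses the conditional loss in terms of the functional margins. Section 3 states the theorem and a by-product of its proof, and Section 4 contains a brief discussion. The proofs are given in the appendix.

## 2 Methodology

Consider a problem with $k>2$ classes. The angle-based framework represents the classes by the vertices $W_1,\ldots,W_k\in\mathbb R^{k-1}$ of a centered regular simplex, so that

$$\sum_{j=1}^k W_j=0,\qquad \|W_j\|=1,\qquad \langle W_i,W_j\rangle=-\frac1{k-1}\quad(i\ne j).$$

A classification function $f$ has functional margins $u_j=\langle f(x),W_j\rangle$ at $x$, and predicts a class with the largest margin. With $[t]_+=\max(t,0)$, the RAMSVM loss is

$$V(f(x),y)=\gamma\,[k-1-u_y]_+ +(1-\gamma)\sum_{j\ne y}[1+u_j]_+ .$$

As $f(x)$ ranges over $\mathbb R^{k-1}$, the vector $u=(u_1,\ldots,u_k)$ ranges over exactly

$$H=\Big\{u\in\mathbb R^k:\ \sum_{j=1}^k u_j=0\Big\}.$$

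Indeed, the margins sum to zero because the $W_j$ do, and any $u\in H$ is the margin vector of $f(x)=\frac{k-1}{k}\sum_j u_jW_j$.

Fix $x$, and write $P_j=\Pr(Y=j\mid X=x)$ and $P=(P_1,\ldots,P_k)$. The conditional loss $E[V(f(X),Y)\mid X=x]$ equals

$$R(u)=\sum_{j=1}^k\Big\{\gamma P_j\,[k-1-u_j]_+ +(1-\gamma)(1-P_j)\,[1+u_j]_+\Big\}. \tag{1}$$

Below, a *minimizer* is a minimizer of $R$ over $H$. In these coordinates the problem is the same as that of Liu and Yuan (2011), so the proof applies to their classifier as well.

## 3 Fisher Consistency

Call $j$ a *Bayes class* if $P_j=\max_i P_i$. The loss is *Fisher consistent* if, for every probability vector $P$ and every minimizer $u$,

$$\operatorname*{argmax}_j u_j\ \subseteq\ \operatorname*{argmax}_j P_j. \tag{2}$$

When the Bayes class is unique, (2) says that the largest margin is attained at that class and only there, as Zhang *et al.* (2016) require. When there are several Bayes classes, it says that every possible prediction is one of them.

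**Theorem 1.** *Let $k>2$. The RAMSVM loss is Fisher consistent for $\gamma\in[0,1/2]$, and is not Fisher consistent for $\gamma\in(1/2,1]$. More precisely:*

*(a) If $\gamma\in[0,1/2]$, then for every $P$ a minimizer exists, and every minimizer satisfies $u_j\le-1$ for each class $j$ that is not a Bayes class.*

*(b) If $\gamma\in(1/2,1]$, then there is a $P$, with positive entries and with class 1 as its only Bayes class, for which a minimizer exists and every minimizer satisfies $u_1=u_2=\max_j u_j$.*

Part (a) implies (2), because the largest coordinate of a vector in $H$ is nonnegative. Part (b) violates (2).

The threshold has a simple explanation. Between $-1$ and $k-1$, the $j$th summand of (1) has slope $1-\gamma-P_j$. A class therefore pulls its own margin up to $k-1$ when $P_j>1-\gamma$, and two classes can do so at once exactly when $\gamma>1/2$.

The same slopes also control vectors $u$ that are not exact minimizers.

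**Corollary 1.** *Let $k>2$ and $\gamma\in[0,1/2]$. For every $P$, every $u\in H$ and every $j\in\operatorname{argmax}_i u_i$,*

$$\max_i P_i-P_j\ \le\ R(u)-\min_H R .$$

Tan and Zhang (2022) give regret bounds of this kind for a general class of hinge-like losses. We include the corollary only because it follows directly from our proof. It is not needed for Theorem 1.

## 4 Discussion

We have derived both directions of the RAMSVM consistency theorem from one decomposition of the conditional loss. The proof also clarifies the role of ties.

For $\gamma\le1/2$, it shows that $f(x)=(k-1)W_j$ minimizes the conditional loss for each Bayes class $j$. Hence the inclusion in (2) cannot be replaced by equality for all minimizers when the Bayes class is not unique. By convexity, the average of these minimizers is again a minimizer, and it does give equality.

For $\gamma>1/2$, the failure cannot be repaired by a tie-breaking rule based on the margins. In the example used for part (b), exchanging $P_1$ and $P_2$ changes the Bayes class, while the same margin vector remains a minimizer.

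## Appendix

### Proof of Theorem 1

For a constant $c$ to be chosen, define

$$g_j(t)=\gamma P_j\,[k-1-t]_+ +(1-\gamma)(1-P_j)\,[1+t]_+-ct,\qquad t\in\mathbb R .$$

Then $R(u)=\sum_j g_j(u_j)$ on $H$, since $\sum_j u_j=0$. This gives the following observation.

> $(\ast)$ Suppose $u^\circ\in H$ and each $u_j^\circ$ minimizes $g_j$ over $\mathbb R$. Then the minimizers of $R$ are exactly those $u\in H$ for which each $u_j$ minimizes $g_j$.

Indeed, $R(u)-R(u^\circ)=\sum_j\{g_j(u_j)-g_j(u_j^\circ)\}$ is a sum of nonnegative terms.

Each $g_j$ is convex and piecewise linear, with slopes $a_j\le m_j\le b_j$ as follows.

| $t<-1$ | $-1<t<k-1$ | $t>k-1$ |
|:---:|:---:|:---:|
| $a_j=-\gamma P_j-c$ | $m_j=1-\gamma-P_j-c$ | $b_j=(1-\gamma)(1-P_j)-c$ |

**(a)** Relabel the classes so that $P_1=\max_jP_j$, and take

$$c=[1-\gamma-P_1]_+,\qquad u^\circ=(k-1,-1,\ldots,-1)\in H.$$

Then $0\le c\le(1-\gamma)(1-P_1)$ and $m_j=\min(P_1,1-\gamma)-P_j$.

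- For $j=1$, we have $m_1\le0\le b_1$, so $k-1$ minimizes $g_1$.
- For $j\ge2$, we have $P_j\le P_1$ and $P_j\le(P_1+P_j)/2\le 1/2\le1-\gamma$. Thus $a_j\le0\le m_j$, so $-1$ minimizes $g_j$.

Hence $(\ast)$ applies. If $P_j<P_1$, then also $P_j<1/2$, so $m_j>0$ and $g_j$ is strictly increasing on $[-1,\infty)$. Every minimizer therefore has $u_j\le-1$.

**(b)** Let $\varepsilon=(\gamma-\frac12)/k$, and take

$$P=\Big(\tfrac12,\ \tfrac12-(k-2)\varepsilon,\ \varepsilon,\ldots,\varepsilon\Big),\qquad c=-\gamma\varepsilon,$$

$$u^\circ=\Big(k-1,\ k-1,\ -\tfrac{2(k-1)}{k-2},\ldots,-\tfrac{2(k-1)}{k-2}\Big)\in H .$$

Since $0<\varepsilon\le1/(2k)$, $P$ is a positive probability vector whose only Bayes class is 1. Also $b_j\ge\gamma\varepsilon>0$ for every $j$.

- For $j=1,2$, we have $m_j\le\frac12-\gamma+(k-1)\varepsilon=-\varepsilon<0$, so $k-1$ is the only minimizer of $g_j$.
- For $j\ge3$, we have $a_j=0$, so every $t\le-1$ minimizes $g_j$. In particular, $u_j^\circ$ does.

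Hence $(\ast)$ applies, and every minimizer has $u_1=u_2=k-1$. No margin of a minimizer exceeds $k-1$, because every $b_j$ is positive. $\blacksquare$

### Proof of Corollary 1

Keep the notation of part (a). The case $j=1$ is trivial, so let $j\ge2$, and note that $u_j\ge0$. In the sum for $R(u)-R(u^\circ)$, retain only the terms with indices $j$ and $1$. Convexity gives

$$R(u)-R(u^\circ)\ \ge\ m_j(1+u_j)+(-m_1)\,[k-1-u_1]_+,$$

where $m_j\ge0$ and $-m_1\ge0$.

If $u_j\le1$, then $u_1\le1\le k-2$, and the right side is at least $m_j-m_1=P_1-P_j$. If $u_j>1$, the right side is at least $2m_j$, and $2m_j\ge P_1-P_j$ because $\min(P_1,1-\gamma)\ge(P_1+P_j)/2$. $\blacksquare$
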